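# Quality-Diversity Can Provably Be Necessary for Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Diversity (QD) algorithms collect good solutions with many different behaviors, and their success as optimizers is usually credited to these stepping stones. Qian, Xue and Wang supported this view by separating MAP-Elites from one objective-driven algorithm. We prove that stepping stones can be necessary for *every* black-box algorithm, and we determine exactly how much they are worth. Consider monotone maximization with submodularity ratio $\gamma<1$ under a size constraint, with solution size as the behavior. For algorithms whose evaluations cover a fraction $\beta$ of a sufficiently fine fixed map, the optimal approximation ratio is
$$1-\exp(-\gamma\beta^{1-\gamma}),$$
up to an arbitrarily small error. A staged MAP-Elites attains this ratio in polynomial time. Beating it takes exponentially many evaluations, even if the cells are chosen adaptively. On the same hard instances, any algorithm that comes close enough to the best ratio $1-e^{-\gamma}$ must evaluate, in every cell, a solution almost as good as the one found by MAP-Elites. We also prove that searching the cells separately, by any subexponential method, can lose an arbitrarily large factor in QD-Score. This settles a question raised by Qian, Xue and Wang.

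## 1 Introduction

A Quality-Diversity (QD) algorithm divides the search space according to a behavior descriptor and looks for a good solution in each part. The best-known example is MAP-Elites [Mouret and Clune, 2015]. It keeps one elite per cell of a map and lets a new solution compete only with the elite of its own cell. The resulting archives have been used, for instance, to help damaged robots recover [Cully et al., 2015].

QD algorithms are often good optimizers even when only one solution is wanted. The usual explanation is that good solutions in one region serve as stepping stones to another [Lehman and Stanley, 2011; Mouret and Clune, 2015]. It has been debated whether explicit diversity is really needed for this effect [Boldi and Spector, 2023]. Experiments cannot rule out that a better algorithm would skip the stepping stones altogether.

Existing running time analyses do not rule this out either. Nikfarjam et al. [2022] and Bossek and Sudholt [2023] proved guarantees for MAP-Elites on knapsack, spanning tree and submodular problems. Qian et al. [2024] studied size-constrained maximization of a monotone function with submodularity ratio $\gamma$. With size as the descriptor, they showed that MAP-Elites achieves the ratio $1-e^{-\gamma}$, which is optimal in polynomial time [Harshaw et al., 2019]. They also gave instances on which the $(\mu+1)$-EA needs exponential expected time. These lower bounds concern a single competitor, and come from runs that are only shown to occur with exponentially small probability. They left open whether MAP-Elites builds a better map than searching each cell separately.

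Two recent works give lower bounds for whole classes of algorithms. Brandenberger et al. [2026] showed that a large pool of solutions is necessary for parity learning, in a model where solutions come from prescribed operators. Their notion of diversity is the amount of stored information. Closest to this paper, Pedramfar and Aggarwal [2027] considered algorithms that may evaluate only sets of the full size. For the narrower class of functions with $\gamma$-weakly diminishing returns, they showed that the optimal ratio is then $\gamma^2/(1+\gamma^2)$. In their result the permitted sizes are fixed before the instance is chosen, and the ratio remains a positive constant.

In this paper, we let an arbitrary algorithm evaluate whatever it likes, and ask what it must have evaluated by the time it succeeds. We record its evaluations in a MAP-Elites archive of any fixed resolution. For the problem and descriptor of Qian et al., and every $\gamma\in(0,1)$, we prove the following.

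- With coverage $\beta$, a staged MAP-Elites achieves the ratio $1-\exp(-\gamma\beta^{1-\gamma})-\varepsilon$ on sufficiently fine maps (**Theorem 1**). No subexponential algorithm exceeds this expression by $\varepsilon$ (**Theorem 2**). Both theorems extend to an exact trade-off that counts only the cells above a given quality.
- On the hard instances, every algorithm with a ratio close enough to $1-e^{-\gamma}$ matches the archive values of MAP-Elites cell by cell (**Theorem 3**).
- On these instances, a constant ratio requires a constant normalized QD-Score (**Corollary 1**), whereas separate search has an arbitrarily small one (**Corollary 2**).
- If the sizes to be evaluated are fixed in advance, any constant ratio requires $\Omega(k)$ different sizes, where $k$ is the budget (**Theorem 4**).

At $\gamma=1$, Theorem 1 gives the ratio $1-1/e-\varepsilon$ for every $\beta>0$. Coverage therefore becomes necessary exactly when the objective is allowed to depart from submodularity.

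Section 2 defines the model. Section 3 proves the trade-off, Section 4 derives the results on stepping stones, and Section 5 concludes.

## 2 Preliminaries

We introduce the problem, the way arbitrary algorithms are measured, and the version of MAP-Elites that we analyze. We write $x_+=\max\{x,0\}$. Intervals of sizes or indices contain only integers.

### 2.1 Approximately Submodular Maximization

Let $V$ be a set of $n$ items. For a set function $f$, let $f(S\mid L)=f(L\cup S)-f(L)$ and $f(v\mid L)=f(\{v\}\mid L)$.

**Definition 1** (Submodularity Ratio [Das and Kempe, 2011]). For $\gamma\in(0,1]$, the class $\mathcal F_\gamma$ consists of the monotone functions $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ such that
$$\gamma f(S\mid L)\le\sum_{v\in S}f(v\mid L)\qquad\text{for all disjoint }L,S\subseteq V.\tag{1}$$

Given $f\in\mathcal F_\gamma$ and a budget $k\le n$, a set $X$ is *feasible* if $|X|\le k$. The goal is to maximize $f$ over the feasible sets, and we assume that the optimal value $\mathrm{OPT}$ is positive. Throughout, let
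$$\psi(s)=1-e^{-\gamma s}.$$
On $[0,\infty)$, this function is increasing and 1-Lipschitz, and $\psi(s)\le s$.

### 2.2 Black-Box Algorithms and Performance Measurement

A *black-box algorithm* knows $V$, $k$ and $\gamma$, and learns about $f$ only by evaluating sets. It may be randomized and adaptive, and has unlimited memory and computation. It may also evaluate infeasible sets and see their true values. It ends by returning a feasible set $X_{\rm out}$, which it need not have evaluated. Its approximation ratio is $\alpha=f(X_{\rm out})/\mathrm{OPT}$.

**Definition 2** (Recorded Archive). In the map of resolution $M$, cell $j\ge1$ consists of the sets with size in $((j-1)k/M,\ jk/M]$. For a run of an algorithm, let $y_j$ be the largest value of $f(X)/\mathrm{OPT}$ over the evaluated sets $X$ in cell $j$, or $-\infty$ if there are none. For $s\in[0,1]$, let
$$\beta_s=\frac{|\{j:y_j\ge\psi(s)\}|}{M},\qquad \mathrm{QD}=\frac1M\sum_j (y_j)_+ .$$

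Thus $\beta_0$ is the *coverage* and $\mathrm{QD}$ is the normalized *QD-Score*. The quantity $\beta_s$ is the coverage by solutions of quality at least $\psi(s)$, which is the greedy guarantee after $sk$ steps. Cells $j>M$ matter only for algorithms that evaluate infeasible sets. The recorded archive is a measurement, and the algorithm need not maintain it.

### 2.3 Staged MAP-Elites

Algorithm 1 is MAP-Elites on a window of $m$ consecutive sizes, restricted to supersets of a base set $B$. It has one *slot* per size. We use this word to distinguish its own archive from the map of Definition 2. Besides bit-wise mutation, which flips each item's membership independently with probability $1/n$, it uses a mutation that shrinks a solution to the bottom of the window.

**Algorithm 1:** $\mathrm{Window}(B,\ell,m)$

*Input:* a set $B$, and integers $\ell\ge0$ and $1\le m\le \ell+1$ with $|B|+\ell\le k$. *Parameter:* the number $\tau$ of iterations.

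1. Create a slot for each size from $|B|+\ell-m+1$ to $|B|+\ell$.
2. Evaluate and store an arbitrary superset of $B$ of the lowest size.
3. Repeat $\tau$ times:
   - Select a stored solution $X$ uniformly at random.
   - With probability $1/2$, create $X'$ by bit-wise mutation. Otherwise, create $X'$ by deleting uniformly random items of $X\setminus B$ until the lowest size is reached.
   - If $X'\supseteq B$ and $|X'|$ lies in the window, evaluate $X'$. Store it if its slot is empty or holds a worse solution.
4. Return the solution in the highest slot. If that slot is empty, return any superset of $B$ of that size.

*Staged MAP-Elites* has parameters $s,P,\ell,m,\tau$. In stage 0 it computes $B_0=\mathrm{Window}(\emptyset,\lfloor sk\rfloor,\lfloor sk\rfloor+1)$. In stage $i=1,\dots,P$ it computes $B_i=\mathrm{Window}(B_{i-1},\ell,m)$, and it returns $B_P$. We call $\mathrm{Window}(\emptyset,k,k+1)$ *MAP-Elites with a full archive*.

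## 3 The Trade-off between Coverage and Optimization

### 3.1 Analysis of MAP-Elites

Theorem 1 gives the ratio that MAP-Elites achieves with limited coverage. Inside a window, the algorithm repeatedly deletes random items and climbs back greedily. The proof balances the loss from deletion against the gain from climbing.

**Theorem 1.** *Fix $\gamma\in(0,1]$, $s\in[0,1)$, $\beta\in(0,1-s]$ and $\varepsilon>0$. There are constants $P$ and $M_0$ with the following property. For all sufficiently large $k$, there are $\ell$, $m$ and $\tau=O(nk^2\log n)$ such that, on every $f\in\mathcal F_\gamma$, staged MAP-Elites achieves*
$$\alpha\ge\psi\big(s+(1-s)^\gamma\beta^{1-\gamma}\big)-\varepsilon$$
*with probability at least $1-1/n$. For every resolution $M\ge M_0$, the sets evaluated after stage 0 lie in at most $\beta M$ cells. In particular, $s=0$ gives coverage at most $\beta$ and ratio at least $1-\exp(-\gamma\beta^{1-\gamma})-\varepsilon$.*

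We need two lemmas. The first is the known argument that an archive can follow the greedy algorithm [Friedrich and Neumann, 2015; Bossek and Sudholt, 2023; Qian et al., 2024].

**Lemma 1.** *Number the slots of Algorithm 1 as $0,\dots,m-1$. Start from any state in which slot 0 has value at least $x$. After $O(nm^2)$ expected iterations, every slot $i$ has value at least $\mathrm{OPT}-(1-\gamma/k)^i(\mathrm{OPT}-x)$.*

*Proof.* Let $|X|<k$ and let $X^*$ be optimal. By monotonicity and Eq. (1) with $L=X$ and $S=X^*\setminus X$, some $v\notin X$ satisfies $f(v\mid X)\ge(\gamma/k)(\mathrm{OPT}-f(X))$.

Slot values never decrease. Let $i\ge1$ be the first slot that does not yet meet its bound. It will meet it if the solution in slot $i-1$ is selected and bit-wise mutation adds exactly such an item $v$. This has probability at least $1/(2enm)$ per iteration, and is needed at most $m-1$ times. $\square$

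**Lemma 2.** *Let $B\subseteq Y$, $|Y\setminus B|=\ell$ and $1\le m\le\ell$. Deleting $m-1$ uniformly random items of $Y\setminus B$ from $Y$ decreases $f$ by at most $(m/\ell)^\gamma f(Y\mid B)$ in expectation.*

*Proof.* Let $\Delta_j$ be the expected loss from deleting $j$ random items. By Eq. (1), restoring a random one of the $j$ deleted items recovers at least a fraction $\gamma/j$ of the loss in expectation. Hence $\Delta_{j-1}\le(1-\gamma/j)\Delta_j$, and
$$\Delta_{m-1}\le\exp\Big(-\gamma\sum_{j=m}^{\ell}\frac1j\Big)\Delta_\ell\le(m/\ell)^\gamma f(Y\mid B).\qquad\square$$

**Proof of Theorem 1.** For constants $\theta\in(0,1)$ and $P$ to be chosen, set
$$\ell=\Big\lfloor\frac{(1-s)k}{P}\Big\rfloor,\quad m=\Big\lfloor\frac{(1-\theta)\beta k}{P}\Big\rfloor,\quad \kappa=1-\Big(1-\frac\gamma k\Big)^{m-1},\quad \lambda=(1+\theta)\Big(\frac m\ell\Big)^\gamma .$$
Each of the $P$ windows meets at most $mM/k+2$ cells. Together they meet at most $\beta M$ cells when $M\ge M_0:=2P/(\theta\beta)$.

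Consider a stage $i\ge1$ with base $B$, and let $R=\mathrm{OPT}-f(B)$. We may assume $R>0$. Call $f(X\mid B)$ the *gain* of $X$. By Lemma 1, the highest slot is filled within $O(nk^2)$ expected iterations. We divide the subsequent iterations into rounds. Let $y$ be the gain of the highest slot at the start of a round.

First, we wait until the solution in the highest slot is selected and shrunk, and loses at most a fraction $\lambda$ of its gain. The loss is non-negative, so Lemma 2 and Markov's inequality show that this has probability at least $\theta/(2m(1+\theta))$ per iteration. Slot 0 then has gain at least $(1-\lambda)y$. Second, we wait for the event of Lemma 1. The highest slot then has gain at least
$$\kappa R+(1-\kappa)(1-\lambda)y\ \ge\ y+\kappa R-(\kappa+\lambda)y .$$
As long as $y<(1-\theta)\kappa R/(\kappa+\lambda)$, a round therefore increases the gain by at least $\theta\kappa R$. Gains lie in $[0,R]$, so this threshold is reached within $\lceil1/(\theta\kappa)\rceil=O(1)$ rounds. These take $O(nk^2)$ expected iterations.

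Lemma 1 gives the same time bound for stage 0, and both bounds hold from every state. We apply Markov's inequality to $O(\log n)$ consecutive blocks of iterations. For a suitable $\tau=O(nk^2\log n)$, all stages then succeed with probability at least $1-1/n$. In that case,
$$1-\alpha\le\Big(1-\frac\gamma k\Big)^{\lfloor sk\rfloor}\Big(1-\frac{(1-\theta)\kappa}{\kappa+\lambda}\Big)^P .$$
As $k\to\infty$, we have $\kappa\to1-e^{-\gamma(1-\theta)\beta/P}$ and $\lambda\to(1+\theta)\big((1-\theta)\beta/(1-s)\big)^\gamma$. If we then let $P\to\infty$, the right-hand side tends to
$$\exp\Big(-\gamma s-\gamma(1-s)^\gamma\beta^{1-\gamma}\,\frac{(1-\theta)^{2-\gamma}}{1+\theta}\Big).$$
Choosing first $\theta$ small, then $P$ large, and then $k$ large completes the proof. $\square$

### 3.2 Analysis of Arbitrary Black-Box Algorithms

Theorem 2 shows that no algorithm uses its cells better. The hard distribution does not depend on the algorithm, and $\beta_s$ is whatever the run happens to produce.

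**Theorem 2.** *Fix $\gamma\in(0,1)$, an integer $M\ge1$ and $\varepsilon>0$. There are constants $C,c>0$ such that, for infinitely many $k$, there is a distribution on $\mathcal F_\gamma$ with $n=Ck$ and the following property. For every black-box algorithm making at most $e^{cn}$ evaluations, with probability at least $1-e^{-cn}$,*
$$\alpha\le\psi\big(s+(1-s)^\gamma\beta_s^{1-\gamma}\big)+\varepsilon\qquad\text{for all }s\in[0,1].\tag{2}$$
*In particular, $\alpha\le1-\exp(-\gamma\beta_0^{1-\gamma})+\varepsilon$.*

The proof has two ideas. First, for any set $T$ of sizes we build a *barrier*. This is a function that stays near a low curve unless the solution contains many items of a secret set, and evaluations with sizes in $T$ do not reveal that set. Second, we take a smoothed minimum of the barriers for all relevant $T$, with independent secret sets. An algorithm can overcome a barrier only by reaching its curve at a size outside $T$. Whichever cells the algorithm ends up using, the barrier built for those cells is still in place.

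Hiding a set from evaluations that meet it in few items is a standard technique [Nemhauser and Wolsey, 1978; Vondrák, 2013; Harshaw et al., 2019]. Envelopes of pieces with hidden directions appear in convex optimization [Nemirovski, 1994], and Elenberg et al. [2017] used a minimum of two linear functions as an approximately submodular example.

Lemma 3 supplies the slopes of the barrier curves. It is a discrete, one-sided form of the construction of Muckenhoupt weights from powers of a maximal function [Coifman and Rochberg, 1980; Sawyer, 1986]. We prove it because we need the exact constants.

**Lemma 3.** *For every finite set $E$ of non-negative integers, there are weights $w_0,w_1,\ldots\in[0,1]$ such that, for all $t\ge0$ and $l\ge1$:*

*(a) $w_t=1$ if $t\in E$, and $w_t\le\gamma$ otherwise;*

*(b) $\gamma\sum_{i=t}^{t+l-1}w_i\le l\,w_t$;*

*(c) $\sum_{i=t}^{t+l-1}w_i\le l^\gamma\,|E\cap[t,\infty)|^{1-\gamma}$.*

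*Proof.* Define
$$\rho_t=\max_{l\ge1}\frac{|E\cap[t,t+l)|}{l},\qquad w_t=\gamma\rho_t^{1-\gamma}+(1-\gamma)\mathbf 1[t\in E].$$
We have $\rho_t\le 1$, with equality on $E$, so (a) holds. Now fix $I=[t,t+l)$ and let $d=\min\{\rho_t,\ |E\cap[t,\infty)|/l\}$. Both (b) and (c) follow if the average of $w$ over $I$ is at most $d^{1-\gamma}$. If $d=0$, then $w$ vanishes on $I$, so assume $d>0$.

We claim that for $x\in(0,1]$, at most a fraction $d/x$ of the indices $i\in I$ have $\rho_i\ge x$. Take the leftmost such index that is not yet covered. Cover it by an interval that starts there and in which $E$ has density at least $x$, and repeat. These intervals are disjoint. Let $J$ be their union, and write $I\cup J=[t,t+l')$. Then
$$x|J|\le|E\cap[t,t+l')|\le\min\{\rho_t l',\ |E\cap[t,\infty)|\}.$$
All of $[t+l,t+l')$ lies in $J$, so $|J\cap I|/l\le|J|/l'\le\rho_t/x$. Also, $|J\cap I|/l\le|E\cap[t,\infty)|/(xl)$. This proves the claim.

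Integrating the claim gives
$$\frac1l\sum_{i\in I}\rho_i^{1-\gamma}\le\int_0^1(1-\gamma)x^{-\gamma}\min\{1,d/x\}\,dx=\frac{d^{1-\gamma}-(1-\gamma)d}{\gamma}.$$
Since $|E\cap I|/l\le d$, the average of $w$ over $I$ is at most $d^{1-\gamma}$. $\square$

We now define the barriers. Let $\delta\in(0,1)$ be the reciprocal of an integer, let $r$ be an integer with $1\le r\le\delta k$, and let $D=r/\delta$. For a finite non-empty set $T$ of sizes, let
$$\varphi(t)=\min\{1,\mathrm{dist}(t,T)/D\},\qquad E=\{t\ge0:\varphi(t)<1\}.$$
Take the weights of Lemma 3 for this $E$, and put
$$W(t)=\sum_{i<t}w_i,\qquad q(t)=\prod_{i<t}\Big(1-\frac{\gamma w_i}{k}\Big),\qquad h_T(t)=1-q(t).$$
We call $h_T$ the *curve* of $T$. Since $0\le e^{-x}-(1-x)\le x^2$ for $x\in[0,1]$,
$$h_T(t)\ge\psi(W(t)/k)\ \text{ for all }t,\qquad h_T(t)\le\psi(W(t)/k)+1/k\ \text{ for }t\le k.\tag{3}$$

**Definition 3** (Barrier). For $G,X\subseteq V$, let $u=\min\{|X\cap G|,r\}$ and $a=|X\cap G|-u$. The barrier with size set $T$ and secret set $G$ is
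$$g_{T,G}(X)=1-\Big(1-\frac ak\Big)_+\,q(|X|-a)+\frac{u\,\varphi(|X|)}{k}.$$

**Lemma 4.** *The function $g=g_{T,G}$ has the following properties.*

*(a) $g(\emptyset)=0$, and $g(X)\ge h_T(|X|)=g_{T,\emptyset}(X)$ for all $X$.*

*(b) If $|X\cap G|\le r$, then $g(X)\le h_T(|X|)+\delta$. If also $|X|\in T$, then $g(X)=h_T(|X|)$.*

*(c) If $X\subseteq G$ and $|X|=k$, then $g(X)\ge1-\delta$.*

*(d) For disjoint $L,S$ and $v\notin L$, we have $|g(v\mid L)|\le3/k$ and*
$$\gamma g(S\mid L)\le\sum_{v\in S}g(v\mid L)+\frac{2\delta|S|}{k}.\tag{4}$$

*Proof.* Part (a) follows from $q(t)/q(t-a)\ge(1-1/k)^a\ge(1-a/k)_+$. In (b) we have $a=0$, and in (c) we have $a=k-r$. Both parts then follow from $r\le\delta k$ and the fact that $\varphi$ vanishes on $T$.

For (d), let $u$ and $a$ be the counts for $L$, and let $\Delta u$ and $\Delta a$ be their increases when $S$ is added. Thus $\Delta u+\Delta a=|S\cap G|$. Write
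$$b=|L|-a,\quad A=(1-a/k)_+,\quad \chi=\mathbf 1[a<k],\quad q=q(b),\quad w=w_b,\quad \varphi=\varphi(|L|).$$
Adding $S$ has three effects.

- It increases $b$ by $\Delta b=|S\setminus G|+\Delta u$. By Lemma 3(b), this lowers $q$ by $\sum_{i=b}^{b+\Delta b-1}\gamma w_iq(i)/k\le qw\,\Delta b/k$.
- It lowers $A$ by at most $\chi\,\Delta a/k$.
- It raises $u\varphi$ by at most $\varphi\,\Delta u+r|S|/D=\varphi\,\Delta u+\delta|S|$.

Therefore
$$k\,g(S\mid L)\le Aqw\,|S\setminus G|+(Aqw+\varphi)\Delta u+\chi q\,\Delta a+\delta|S|.\tag{5}$$
For a single item, Definition 3 shows that $k\,g(v\mid L)$ is within $\delta$ of
$$\pi_v=\begin{cases}\gamma Aqw,& v\notin G,\\ \gamma qw+\varphi,& v\in G\text{ and }u<r,\\ \chi q,& v\in G\text{ and }u=r.\end{cases}$$
This gives $|g(v\mid L)|\le 3/k$. To obtain Eq. (4), it suffices to show that $\gamma$ times the sum of the first three terms in Eq. (5) is at most $\sum_{v\in S}\pi_v$.

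If $u=r$, then $\Delta u=0$ and this is immediate. If $u<r$, then $A=\chi=1$ and $b=|L|$, and we need
$$\gamma(qw+\varphi)\le\gamma qw+\varphi\qquad\text{and}\qquad\gamma q\le\gamma qw+\varphi .$$
The first inequality is clear. The second holds because either $\varphi=1$, or $|L|\in E$ and hence $w=1$. $\square$

Next we combine $N$ barriers, with size sets $T_1,\dots,T_N$ and secret sets $G_1,\dots,G_N$. We use a quadratic smoothing of the minimum, in the manner of Nesterov [2005]:
$$\Phi(z)=\max_{\mu\in\mathbb R}\Big\{\mu-\frac1{2\delta}\sum_{i=0}^N(\mu-z_i)_+^2\Big\},\qquad z\in\mathbb R^{N+1}.$$
Let $z_0(X)=1$ and $z_i(X)=g_{T_i,G_i}(X)+2\delta|X|/k$ for $i\ge1$. The hard function is
$$f(X)=\Phi(z(X))-\Phi(z(\emptyset))+\frac{3\delta}{1-\gamma}\cdot\frac{|X|}{k}.\tag{6}$$
The last term uses the slack $1-\gamma$ to absorb small errors, a device also used by Pedramfar and Aggarwal [2027]. Let $\eta=8\delta/(1-\gamma)$.

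**Lemma 5.** *Suppose that $k\ge13N/\delta^2$. For every choice of the secret sets:*

*(a) $f\in\mathcal F_\gamma$.*

*(b) $f(X)\ge\min_iz_i(X)-\delta$ for all $X$, and $f(X)\le\min_iz_i(X)+\eta/2$ for feasible $X$.*

*(c) $\Phi(z)$ is unchanged if a coordinate that is at least $\min_iz_i+\delta$ is replaced by another value that is at least $\min_iz_i+\delta$.*

*Proof.* The function of $\mu$ that defines $\Phi(z)$ is concave and differentiable, and tends to $-\infty$ in both directions. At a maximizer $\mu$, the non-negative numbers $\nu_i=(\mu-z_i)_+/\delta$ therefore sum to 1. In particular, $\mu\le\min_iz_i+\delta$. The replacement in (c) changes neither the value nor the derivative at $\mu$, which proves (c).

We have $\Phi(z)\le\mu$, and the candidate $\min_iz_i$ gives a lower bound. Hence
$$\min_iz_i\le\Phi(z)\le\min_iz_i+\delta .$$
In particular $\Phi(z(\emptyset))\in[0,\delta]$, and (b) follows.

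For (a), we use that every $x\in\mathbb R^{N+1}$ satisfies
$$\langle\nu,x\rangle-\frac{\|x\|_2^2}{2\delta}\le\Phi(z+x)-\Phi(z)\le\langle\nu,x\rangle .\tag{7}$$
For the left inequality, keep the same $\mu$ and use $(\mu-z_i-x_i)_+^2\le((\mu-z_i)_+-x_i)^2$. For the right one, take any $\mu'$ and sum over $i$ the convexity bounds
$$\frac{(\mu'-z_i-x_i)_+^2}{2\delta}\ge\frac{(\mu-z_i)_+^2}{2\delta}+\nu_i(\mu'-\mu-x_i).$$

Let $F(X)=\Phi(z(X))$, fix disjoint $L,S$, and take $\nu$ at the point $z(L)$. Every $z_i$ satisfies Eq. (4), and $|z_i(v\mid L)|\le5/k$. By Eq. (7),
$$\begin{aligned}\gamma F(S\mid L)&\le\sum_i\nu_i\,\gamma z_i(S\mid L)\le\sum_{v\in S}\Big(\sum_i\nu_iz_i(v\mid L)+\frac{2\delta}k\Big)\\&\le\sum_{v\in S}\Big(F(v\mid L)+\frac{25N}{2\delta k^2}+\frac{2\delta}k\Big)\le\sum_{v\in S}F(v\mid L)+\frac{3\delta|S|}{k}.\end{aligned}$$
The linear term in Eq. (6) adds exactly $3\delta|S|/k$ more to the right side of Eq. (1) than to the left side. So $f$ satisfies Eq. (1). Taking $S=\{v\}$ in Eq. (1) gives $(1-\gamma)f(v\mid L)\ge0$, so $f$ is monotone. Clearly $f(\emptyset)=0$. $\square$

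Finally, we make the secret sets random. Each item joins each $G_i$ independently with probability $p$, where $np^N\ge2k$. We say that a run *misses* $T_i$ if every evaluated set $X$ with $|X|\le k/\delta$ and $|X|\notin T_i$ satisfies
$$f(X)/\mathrm{OPT}\le h_{T_i}(|X|)-\eta .$$

**Lemma 6.** *Let $k\ge13N/\delta^2$ and $\xi=\Pr[\mathrm{Bin}(k/\delta,p)>r]$. Consider an algorithm that makes at most $Q$ evaluations. With probability at least $1-e^{-k/4}-N(Q+1)\xi$, the following holds for all $i$ simultaneously. If the run misses $T_i$, then the output and every evaluated feasible set $X$ satisfy*
$$f(X)/\mathrm{OPT}\le h_{T_i}(|X|)+\eta .$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. By the Chernoff bound, $|\bigcap_iG_i|\ge k$ except with probability $e^{-k/4}$. In that case, Lemmas 4(c) and 5(b), together with $z_0=1$, give
$$1-\delta\le\mathrm{OPT}\le1+\eta/2.\tag{8}$$

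Let $f^{(i)}$ be the function obtained by replacing $G_i$ with $\emptyset$. The run on $f^{(i)}$ is independent of $G_i$. Hence, except with probability $(Q+1)\xi$, its output and all its evaluated sets of size at most $k/\delta$ contain at most $r$ items of $G_i$. We assume that this holds for every $i$ and that Eq. (8) holds. A union bound gives the stated probability.

Suppose that the run on $f$ misses $T_i$, and write $h=h_{T_i}$. We show by induction that this run coincides with the run on $f^{(i)}$. If the two runs agree so far, they next evaluate the same set $X$. The two vectors $z(X)$ can differ only in coordinate $i$. There are three cases.

1. *$|X|>k/\delta$.* Coordinate $i$ is at least $2\ge z_0+\delta$ in both vectors. By Lemma 5(c), the answers agree.
2. *$|X|\le k/\delta$ and $|X|\in T_i$.* Since $X$ occurs in the run on $f^{(i)}$, we have $|X\cap G_i|\le r$. By Lemma 4(b), the two vectors are equal.
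3. *$|X|\le k/\delta$ and $|X|\notin T_i$.* Here $f(X)/\mathrm{OPT}\le h(|X|)-\eta\le 1$, so Eq. (8) gives $f(X)\le h(|X|)-\eta/2$. By Lemma 5(b) and $\eta\ge8\delta$, the vector for $f$ has minimum at most $h(|X|)-3\delta$. By Lemma 4(a), coordinate $i$ is at least $h(|X|)$ in both vectors. By Lemma 5(c), the answers agree.

The runs therefore coincide. So the output and every evaluated feasible set $X$ satisfy $|X\cap G_i|\le r$, and Lemma 4(b) gives $z_i(X)\le h(|X|)+3\delta$. By $f(X)\le\mathrm{OPT}$, Eq. (8) and Lemma 5(b),
$$f(X)/\mathrm{OPT}\le f(X)+\delta\le h(|X|)+4\delta+\eta/2\le h(|X|)+\eta.\qquad\square$$

**Proof of Theorem 2.** In this proof, $O(\cdot)$ hides constants that depend only on $\gamma$ and $M$. Let $1/\delta$ be a large multiple of $M$, and let $k$ be a large multiple of $1/\delta^2$. We use one barrier for each pair $(\sigma,K)$ with $\sigma\in\{0,\delta,2\delta,\dots,2\}$ and $K\subseteq\{1,\dots,M/\delta\}$. Its size set is
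$$T(\sigma,K)=[0,\sigma k]\ \cup\ \bigcup_{j\in K}\big((j-1)k/M,\ jk/M\big].$$
The number $N$ of barriers does not depend on $k$. Set
$$r=\delta^2k,\qquad D=\delta k,\qquad p=\delta^3/2,\qquad n=2k/p^N .$$
The Chernoff bound gives $\xi\le e^{-\delta^2k/6}$. Since $n/k$ is a constant, there is a $c>0$ such that, for $Q\le e^{cn}$ and large $k$, the event of Lemma 6 has probability at least $1-e^{-cn}$. We assume this event from now on.

Fix $s\in[0,1]$. Let $\sigma$ be the least multiple of $\delta$ with $\psi(\sigma)\ge\psi(s)+\eta$. Since $\psi'\ge\gamma e^{-2\gamma}$ on $[0,2]$, for small $\delta$ we have $s\le\sigma\le s+O(\delta)\le2$. Let
$$K_s=\{j\le M/\delta:\ y_j\ge\psi(s)\}.$$

We claim that the run misses $T=T(\sigma,K)$ whenever $K\supseteq K_s$. Indeed, let $X$ be evaluated, with $|X|\le k/\delta$ and $|X|\notin T$. Then $X$ lies in a cell outside $K_s$, and $|X|>\sigma k$. The weights of $T$ equal 1 on $[0,\sigma k]$, so Eq. (3) gives
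$$f(X)/\mathrm{OPT}<\psi(s)\le\psi(\sigma)-\eta\le h_T(|X|)-\eta .$$
This proves the claim. Since $h_T$ is non-decreasing, Lemma 6 and Eq. (3) now yield
$$\alpha\le\psi(W(k)/k)+O(\delta)\qquad\text{for the weights of }T(\sigma,K),\text{ for every }K\supseteq K_s.\tag{9}$$

Take $K=K_s$. If $\sigma\ge1$ or $\beta_s\ge1$, then $s+(1-s)^\gamma\beta_s^{1-\gamma}\ge1-O(\delta)$. For small $\delta$, Eq. (2) then follows from $W(k)\le k$. Otherwise $|K|\le\beta_sM<M$, and
$$|E\cap[\sigma k,\infty)|\le D+|K|\,(k/M+2D)\le(\beta_s+3M\delta)k .$$
Applying Lemma 3(c) to the interval $[\sigma k,k)$ gives
$$\frac{W(k)}k\le\sigma+(1-\sigma)^\gamma(\beta_s+3M\delta)^{1-\gamma}\le s+(1-s)^\gamma\beta_s^{1-\gamma}+O(\delta^{1-\gamma}).$$
All error terms are uniform in $s$. For sufficiently small $\delta$, Eq. (9) therefore implies Eq. (2). $\square$

Theorems 1 and 2 together identify $1-\exp(-\gamma\beta^{1-\gamma})$ as the optimal ratio at coverage $\beta$. For example, at $\gamma=1/2$, full coverage gives about $0.393$, while a quarter of the map gives about $0.221$. The case $s=1$ of Theorem 2 recovers the $1-e^{-\gamma}$ bound of Harshaw et al. [2019] for $\mathcal F_\gamma$.

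An algorithm that evaluates only sizes $k\pm o(k)$, such as local search with swaps, visits at most two cells. Since $M$ is arbitrary, no such algorithm guarantees any constant ratio in subexponential time, however close $\gamma<1$ is to 1.

The bounds for different values of $s$ can also be combined into a bound on the QD-Score.

**Corollary 1.** *On the event of Theorem 2,*
$$\mathrm{QD}\ \ge\ \gamma e^{-\gamma}\,\frac{1-\gamma}{2-\gamma}\,(\alpha-\varepsilon)_+^{(2-\gamma)/(1-\gamma)} .$$

*Proof.* Eq. (2) and $\psi(x)\le x$ give $\beta_s\ge(\alpha-\varepsilon-s)_+^{1/(1-\gamma)}$. Moreover,
$$\mathrm{QD}=\int_0^\infty\frac{|\{j:y_j\ge x\}|}{M}\,dx\ge\int_0^1\beta_s\,\psi'(s)\,ds .$$
It remains to use $\psi'(s)\ge\gamma e^{-\gamma}$ and integrate. $\square$

## 4 The Necessity of Stepping Stones

### 4.1 Analysis of Optimal Algorithms

Suppose that $M$ divides $k$. By Lemma 1, MAP-Elites with a full archive reaches $y_j\ge\psi(j/M)$ for all $j\le M$ within $O(nk^2)$ expected iterations. These are the stepping stones in the analysis of Qian et al. [2024]. Theorem 3 shows that every optimal algorithm must find all of them. The proof applies the barrier that can be overcome in only one cell.

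**Theorem 3.** *The distributions in Theorem 2 can be chosen so that, on the same event, the following also hold. Here $\zeta>0$ depends only on $\gamma$, $M$ and $\varepsilon$.*

*(a) $y_j\le1-e^{-\gamma j/M}+\varepsilon$ for every $j\le M$.*

*(b) If $\alpha\ge1-e^{-\gamma}-\zeta$, then $y_j\ge1-e^{-\gamma j/M}-\varepsilon$ for every $j\le M$.*

*Proof.* We may assume $\varepsilon\le1/M$. We keep the construction and notation of the proof of Theorem 2, with $\delta$ smaller if necessary. Let $K^*=\{1,\dots,M/\delta\}$.

The set $T(0,K^*)$ contains all sizes up to $k/\delta$, so every run misses it. By Lemma 6 and Eq. (3), every evaluated feasible set $X$ satisfies $f(X)/\mathrm{OPT}\le\psi(|X|/k)+O(\delta)$. This proves (a).

For (b), define $\zeta$ by $2\zeta=\psi(1)-\psi(1-(1-\gamma)\varepsilon/2)$. Suppose that $y_j<\psi(j/M)-\varepsilon$ for some $j\le M$. Let $s=j/M-\varepsilon$, and let $\sigma$ correspond to $s$ as before. Then $y_j<\psi(s)$, so Eq. (9) applies with $K=K^*\setminus\{j\}$.

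Since $\sigma\ge s\ge(j-1)/M$, every size in $[\sigma k+D,\ jk/M-D]$ has distance at least $D$ from $T(\sigma,K)$. There are at least $(\varepsilon-O(\delta))k\ge\varepsilon k/2$ such sizes. All are below $k$, and each has weight at most $\gamma$ by Lemma 3(a). Hence $W(k)/k\le1-(1-\gamma)\varepsilon/2$. For small $\delta$, Eq. (9) gives
$$\alpha\le\psi(1)-2\zeta+O(\delta)<\psi(1)-\zeta.\qquad\square$$

On these instances, an optimal optimizer is thus also an optimal QD algorithm. In each feasible cell, it comes within $2\varepsilon$ of the best value that any subexponential algorithm can find there.

Part (a) also shows that Eq. (2) is tight for $s>0$. Stage 0 of staged MAP-Elites evaluates only sizes up to $sk$, and by (a) the cells containing these sizes contribute only $O(\varepsilon+1/M)$ to $\beta_s$. So the algorithm of Theorem 1 has $\beta_s\le\beta+O(\varepsilon+1/M)$ on the hard instances.

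### 4.2 Analysis of Separate Search

A *separate search* runs $M$ black-box algorithms that do not exchange information. The $j$-th algorithm evaluates only sets in cell $j$. Corollary 2 answers the question of Qian et al. [2024] for every choice of these algorithms.

**Corollary 2.** *On the instances of Theorem 3, a separate search with at most $e^{cn}$ evaluations per cell has $\mathrm{QD}\le M^{\gamma-1}+\varepsilon$ with probability at least $1-Me^{-cn}$. MAP-Elites with a full archive reaches*
$$\mathrm{QD}\ge\frac1M\sum_{j=1}^M\psi(j/M)\ge1-\frac{1-e^{-\gamma}}{\gamma}$$
*within $O(nk^2)$ expected iterations.*

*Proof.* Let the $j$-th algorithm return its best evaluated set. Its coverage is at most $1/M$, so Theorem 2 gives $y_j\le\psi(M^{\gamma-1})+\varepsilon\le M^{\gamma-1}+\varepsilon$. A union bound over $j$ proves the first claim. The second follows from Lemma 1 and $\int_0^1\psi(s)\,ds=1-(1-e^{-\gamma})/\gamma$. $\square$

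For fixed $\gamma$, the ratio between the two scores is unbounded as $M\to\infty$ and $\varepsilon\to0$.

### 4.3 Analysis of Sparse Archives

So far, the resolution has been a constant. If the sizes to be evaluated are chosen in advance, as they are in Algorithm 1, a single barrier suffices and we can count individual sizes. Theorem 4 shows that using one slot per size is then optimal up to a constant factor.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $\varepsilon>0$ there is a $b>0$ with the following property. Fix an integer $d\ge1$, let $n=k^3$, and let $T$ be any set of at most $bk/d$ sizes. There is a distribution on $\mathcal F_\gamma$ on which every algorithm that makes at most $n^d$ evaluations, all with sizes in $T$, has $\alpha\le\varepsilon$ with probability $1-O(1/k)$.*

*Proof.* Choose $\delta$ so that $\eta\le\varepsilon/2$. For large $k$, apply Lemma 6 with $N=1$, $T_1=T\cup\{0\}$, $r=3d$ and $p=2/k^2$. Then
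$$\xi\le(pk/\delta)^{r+1}=(2/(\delta k))^{3d+1},$$
so the failure probability is $O(1/k)$. Every run misses $T_1$. Since $D=3d/\delta$, we have $|E|\le2D(|T|+1)\le6bk/\delta+O(1)$. Lemma 6, Eq. (3) and Lemma 3(c) give
$$\alpha\le(|E|/k)^{1-\gamma}+1/k+\eta\le(6b/\delta)^{1-\gamma}+\varepsilon/2+o(1).$$
This is at most $\varepsilon$ for small $b$ and large $k$. $\square$

## 5 Conclusion and Discussion

For monotone approximately submodular maximization with a size constraint, the need for stepping stones is a property of the problem. In the worst case, coverage $\beta$ yields the ratio $1-\exp(-\gamma\beta^{1-\gamma})$ and no more, and a staged MAP-Elites attains this bound. Reaching the best ratio requires a solution of nearly the best attainable quality in every cell.

The results have three limitations. First, they concern what an algorithm must evaluate, and not what it must store. The greedy algorithm, for example, passes through all the stepping stones while keeping only one. Second, the hard instances are artificial, and the constant $C$ in Theorem 2 grows doubly exponentially in a power of $M/\varepsilon$. Third, the only descriptor considered is the solution size.

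Several questions remain. One is how fast the resolution $M$ may grow with $k$ before adaptive algorithms can beat the trade-off. Another is whether similar laws hold for covering problems. For multi-dimensional descriptors, it would be interesting to know whether an optimizer can be forced to illuminate a constant fraction of the whole map, or only a path through it.
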